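# Tailored graph ensembles as equilibria of degree interactions: stability and the limits of assortativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which degree distributions and degree correlations of sparse simple graphs can arise in equilibrium, when the degrees are free and the energy is an arbitrary sum of terms depending on the degrees of single nodes and of linked pairs. We obtain an explicit stability criterion, which is necessary, and in its strict form sufficient, for all targets with finite mean degree. If the number of links can fluctuate, an equilibrium state whose degree variance is finite and exceeds twice the mean degree must be disassortative, whatever the interactions. Our bound on the degree covariance is attained on both sides of this threshold, in a neighbourhood of it. If the number of links is fixed, the correlations generated by the kernel $|k-k'|^n$, $n>0$, are equilibrium states for all degree distributions if and only if $n\le 2$.

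## 1. Introduction

Random graphs with controlled topology serve two purposes in the study of complex networks. As null models they provide a benchmark for observed structure, and as physical models they are meant to explain it. A structure that is imposed by hand suffices for the first purpose. For the second, one must know whether it can persist when the links are free to rearrange.

Annibale, Coolen, Fernandes, Fraternali and Kleinjung [1] constructed ensembles tailored to any degree distribution $p(k)$ and any relative degree correlation function $\Pi(k,k')$. Their ensembles have maximum entropy once the degrees have been drawn and frozen. Here we ask which pairs $\{p,\Pi\}$ survive when the degrees are released. The relevant Boltzmann ensembles are the correlated random networks of Berg and Lässig [2], known in statistics as bi-degree exponential random graphs [3]. They have a parameter for each pair of degrees, so one might expect them to reproduce any target.

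Earlier work starts from a given energy. Saddle-point equations were derived in [2,4], and condensation transitions were found in two-star models without [5] and with [4] degree correlations. Bordenave and Caputo [6] proved large deviation principles for the local structure of sparse graphs. Mukherjee [7] treated energies that depend on single degrees only. In that special case, where there are no degree correlations, the second derivative of the variational formulae of [4,7] already limits the degree variance to twice the mean. To our knowledge, no bound was known on the assortativity that arbitrary interactions between adjacent degrees can produce.

In this paper we show that the attainable pairs $\{p,\Pi\}$ are determined, apart from marginal cases, by the sign of an explicit functional, which is built from one half of the distance formula of [1]. Its main consequence concerns ensembles with a fluctuating number of links. If the degree statistics converge, with mean degree $\langle k\rangle>0$ and finite limiting variance $\sigma^2$, then the degrees at the two ends of a link obey

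$$
{\rm Cov}(k,k')\;\le\;\frac{\nu}{1+\langle k\rangle}\Big(2-\frac{\sigma^2}{\langle k\rangle}\Big),\qquad \nu=\frac{\langle k(k-1)\rangle}{\langle k\rangle}. \tag{1}
$$

Hence $\sigma^2>2\langle k\rangle$ forces disassortativity. Equality in (1) is attained for every mean degree and every variance sufficiently close to $2\langle k\rangle$. For a fixed number of links we apply the criterion to the prototype kernels of [1].

Disassortativity of scale-free networks has previously been attributed to the exclusion of multiple links [8,9], and to entropy at prescribed degrees [10]. Those results describe what is typical when no other force acts. The bound (1) holds against every choice of degree interactions, and is effective already at bounded degrees.

Our methods build on known ideas. The connection between equilibrium states and supporting planes of the entropy is that of Ellis, Haven and Turkington [11]. Hessians of Bethe entropies were related to branching operators by Watanabe and Fukumizu [12], and, for spin systems on regular graphs, by Galanis, Štefankovič and Vigoda [13], who also single out interactions with one positive eigenvalue. Here the degrees themselves play the role of spins, they may be unbounded, and the interactions may depend arbitrarily on the system size.

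## 2. Definitions and properties of equilibrium ensembles

### 2.1. Networks, states and ensembles

We consider simple undirected graphs $\mathbf c=\{c_{ij}\}$ on $N$ labelled nodes, with degrees $k_i=\sum_jc_{ij}$, and measure

$$
p(k|\mathbf c)=\frac1N\sum_i\delta_{k,k_i},\qquad m(k,k'|\mathbf c)=\frac1N\sum_{ij}c_{ij}\delta_{k,k_i}\delta_{k',k_j}.
$$

A *state* $A$ is a distribution $p(k)$ on $k\ge0$ with finite mean $\langle k\rangle$, together with a symmetric array $m(k,k')\ge0$ on $k,k'\ge1$ that obeys $\sum_{k'}m(k,k')=kp(k)$. It is determined by its *coordinates* $p(0)$ and $m(k,k')$. The state of the graph $\mathbf c$ is written $A(\mathbf c)$. The quantities used in [1] are

$$
W(k,k')=\frac{m(k,k')}{\langle k\rangle},\qquad W(k)=\frac{kp(k)}{\langle k\rangle},\qquad \Pi(k,k')=\frac{W(k,k')}{W(k)W(k')}.
$$

The covariance in (1) is taken over $W(k,k')$. It is the numerator of Newman's assortativity coefficient [14].

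We write $\|\cdot\|$ for the $\ell^1$ norm of the coordinates. By Scheffé's lemma, convergence in this norm means convergence of each coordinate and of the mean degree. Symbols without a subscript refer to the target state $A$, for which we assume $\langle k\rangle>0$, and sums run over its support.

An *equilibrium ensemble* is a measure of the form

$$
{\rm Prob}(\mathbf c)=\frac1Z\prod_ih(k_i)\prod_{i<j}Q(k_i,k_j)^{c_{ij}}, \tag{2}
$$

with arbitrary $h\ge0$ and symmetric $Q\ge0$, both of which may depend on $N$. It is *open* if $\mathbf c$ ranges over all graphs on $N$ nodes, and *closed* if the number of links is fixed as well. We call $A$ *realisable* if $A(\mathbf c)\to A$ in probability along some sequence of such ensembles with $N\to\infty$. This notion and those below each have an open and a closed version.

### 2.2. Properties of the stability functional

A *competitor* of $A$ is a state $B$ with $B\le CA$ coordinatewise, for some finite $C$. In the closed case we also require $\langle k\rangle_B=\langle k\rangle$. With $d(x|y)=x\log(x/y)-x+y\ge0$ we define

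$$
\Delta[B|A]=\frac12\sum_{kk'}d\big(m_B(k,k')|m(k,k')\big)-\sum_{k\ge0}(k-1)\,d\big(p_B(k)|p(k)\big). \tag{3}
$$

Both sums converge absolutely. The state $A$ is *stable* if $\Delta[B|A]\ge0$ for all competitors. It is *strictly stable* if, for each $\epsilon>0$, there is a positive lower bound for $\Delta[B|A]$ over the competitors with $\|B-A\|\ge\epsilon$. We will use three properties of (3).

- *Relation to the entropy:*

  Term by term, $\Delta[B|A]$ is the remainder of the first-order Taylor expansion around $A$ of
  $$
  \Phi(B)=\frac12\sum_{kk'}m_B(k,k')\log m_B(k,k')-\sum_k(k-1)p_B(k)\log p_B(k). \tag{4}
  $$
  Up to linear terms, $-\Phi$ is the entropy per node calculated in [1].

- *Relation to the distance formula:*

  Inserting $m(k,k')=kp(k)k'p(k')\Pi(k,k')/\langle k\rangle$ for both states gives
  $$
  \Delta[B|A]=I[B|A]-\tfrac12d\big(\langle k\rangle_B|\langle k\rangle\big), \tag{5}
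  $$
  $$
  I[B|A]=\sum_kp_B(k)\log\frac{p_B(k)}{p(k)}+\frac12\sum_{kk'}m_B(k,k')\log\frac{\Pi_B(k,k')}{\Pi(k,k')}. \tag{6}
  $$
  The distance formula of [1] is $D_{AB}=\frac12(I[A|B]+I[B|A])$. As noted in [15], it differs from the true Jeffreys divergence by an interference term. It can in fact be negative. Let $A$ be the union of a 3-regular and a 4-regular graph, with node fractions $(\epsilon,1-\epsilon)$, and let $B$ have these fractions reversed. Then $\Pi(k,k)=1/W(k)$, and $D_{AB}=\frac34\log\epsilon+O(1)$ as $\epsilon\to0$.

- *Finite approximation:*

  Let $X$ be an array of coordinates with $|X|\le CA$. Each coordinate contributes linearly to the node total and to the link total of $X$. Fix at most two coordinates in the support of $A$ whose contributions span those of all the others. We can truncate $X$ to a growing finite set, and restore both totals by vanishing corrections on these fixed coordinates. Dominated convergence in (3) then has two consequences.

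  (a) Taking $X=A$, there are finitely supported competitors $A'$ with $\Delta[A'|A]$ arbitrarily close to zero.

  (b) If $A$ is unstable, there is a finitely supported rational array $\delta$ such that $A+\delta$ is a competitor with the same support as $A$, and $\Delta[A+\delta|A]<0$. To see this, take $B$ with $\Delta[B|A]<0$ and approximate $X=(1-\epsilon)(B-A)$ for small $\epsilon$. The constraints on $\delta$ are homogeneous with rational coefficients, so their rational solutions are dense.

## 3. Equilibrium ensembles with prescribed macroscopic structure

### 3.1. Stability and realisability

The *table* of a graph lists its numbers $n_k$ of nodes of degree $k$, and its numbers $e_{kk'}$ of links between degrees $k$ and $k'$. We identify it with $J=NA(\mathbf c)$. In the appendix we write the number of graphs with table $J$ as $\Gamma(J)s(J)$, where $\Gamma$ is a ratio of factorials and $s$ is the probability that a random configuration is simple. The following two statements hold for open and for closed ensembles.

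- *Stability is necessary:*

  **If $A$ is unstable, there are $\eta,\gamma>0$ and $N_0$ such that every ensemble (2) with $N\ge N_0$ obeys**
  $$
  {\rm Prob}\big(\|A(\mathbf c)-A\|\le\eta\big)\le2e^{-\gamma N}. \tag{7}
  $$

  We compare three collinear tables, so that the unknown weights cancel. Take $\delta$ from (b), and let $K$ be the finite set of positive degrees that it involves. Since $\Delta[A-\delta/a|A]=O(a^{-2})$, there is an integer $a$ for which $A-\delta/a$ is a competitor with the same support as $A$, and
  $$
  \Delta[A+\delta|A]+a\,\Delta[A-\delta/a|A]=-3(a+1)\gamma<0. \tag{8}
  $$
  Choose an integer $L$ such that $L\delta/a$ changes all $n_k$ and $e_{kk'}$ by integers, and put $N'=L\lfloor N/L\rfloor$. To each table $J$ with probability $P(J)>0$ and $\|J/N-A\|\le\eta$ we associate
  $$
  J^+=J+N'\delta,\qquad J^-=J-N'\delta/a,\qquad\text{so that}\quad (a+1)J=J^++aJ^-.
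  $$
  For small $\eta$ and large $N$, all modified entries of the three tables exceed $cN$, with $c>0$ independent of $\eta$. The tables have the same number of nodes, and in the closed case the same number of links. Consider
  $$
  Y=\log P(J)-\frac{\log P(J^+)+a\log P(J^-)}{a+1}.
  $$

  The logarithm of the weight in (2) is linear in the table. It is finite for all three tables, since they have the same support. It therefore drops out of $Y$, and so does $\log Z$.

  Only a fixed number of factorials in $\Gamma$ differ between the tables. By (A.2), they contribute $O(\log N)$ plus $N$ times
  $$
  \frac{\Phi(J^+/N)+a\Phi(J^-/N)}{a+1}-\Phi(J/N).
  $$
  This expression involves a fixed finite set of terms of (4). By continuity and (8), it is at most $-2\gamma$ for small $\eta$ and large $N$.

  By (A.3), the factors $s$ contribute at most $C(k_{\max}+1)$, where $k_{\max}$ is the largest degree and $C$ is independent of $\eta$. Choose $k_\eta$ with $\sum_{k>k_\eta}kp(k)\le\eta$. A node of degree $k>k_\eta$ must then have $k/N\le2\eta$. Hence $k_{\max}\le2\eta N$ for large $N$.

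  After decreasing $\eta$ once more we obtain $Y\le-\gamma N$, and therefore $P(J)\le e^{-\gamma N}[P(J^+)+P(J^-)]$. The maps $J\mapsto J^\pm$ are injective, so summation over $J$ gives (7).

- *Strict stability is sufficient:*

  **Every strictly stable state is realisable.**

  Fix $\epsilon>0$, and take $\gamma>0$ such that $\Delta[B|A]\ge3\gamma$ for all competitors with $\|B-A\|\ge\epsilon$. By (a), there is a competitor $A'$ with finite support $E$ and $\Delta[A'|A]<\gamma$. We choose
  $$
  h(k)=p(k)\,k!,\qquad Q(k,k')=\frac{\Pi(k,k')}{N\langle k\rangle}, \tag{9}
  $$
  except that $h(0)$ and $Q(k,k')$ are set to zero for coordinates outside $E$. By (A.2) and (5), the graphs with a table $J$ supported in $E$ have total weight
  $$
  s(J)\exp\Big\{-N\Delta[J/N|A]-\tfrac12N\langle k\rangle+O(\log N)\Big\}. \tag{10}
  $$
  Take rational states $A_j\to A'$ with support $E$, and sizes $N_j\to\infty$ for which $N_jA_j$ is a table. In the closed case we fix the number of links to be that of this table.

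  We apply (A.3) with $K$ the set of all positive degrees present. It shows that $s(N_jA_j)$ is bounded away from zero, so $Z\ge e^{-N_j(\gamma+\langle k\rangle/2)}$ for large $j$. The states supported in $E$ form a compact set, and limits of allowed tables are competitors. Hence, for large $j$, all allowed tables with $\|J/N_j-A\|\ge\epsilon$ have $\Delta\ge2\gamma$. There are only polynomially many of them, so their total probability tends to zero. A diagonal sequence with $\epsilon\to0$ completes the proof.

In a closed ensemble $\Delta=I$. Formula (10) thus gives each half of $D_{AB}$ an exact meaning: it is the free energy per node of one state, relative to the other, in the equilibrium ensemble tailored to the latter. A negative value means that the target loses to its competitor.

### 3.2. Local stability as an eigenvalue condition

We perturb $A$ by $m(k,k')\to m(k,k')(1+tx_{kk'})$ and $p(0)\to p(0)(1+tu_0)$, with $x$ bounded and symmetric. Then $p(k)\to p(k)(1+tu_k)$, where $u_k=\sum_{k'}m(k,k')x_{kk'}/[kp(k)]$ for $k\ge1$. The perturbation is *admissible* if $\sum_kp(k)u_k=0$, and in the closed case also $\sum_{kk'}m(k,k')x_{kk'}=0$. From (3) we obtain $\Delta=\frac12t^2\mathcal H+O(t^3)$, with

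$$
\mathcal H=\frac12\sum_{kk'}m(k,k')x_{kk'}^2-\sum_{k\ge0}(k-1)p(k)u_k^2 .
$$

Let $\tau$ be a real number, and let $\phi$ be a finitely supported function on the degrees $k\ge2$ present in $A$. We put $y_k=\tau+(k-1)\phi_k$ and $f_k=\tau+k\phi_k$, and introduce the quadratic form

$$
\mathcal L(\phi,\tau)=\tau^2+\sum_{kk'}m(k,k')y_ky_{k'}-\sum_kk(k-1)p(k)\phi_k^2. \tag{11}
$$

For every admissible perturbation and every $(\phi,\tau)$ one has

$$
\mathcal H+\mathcal L=\frac12\sum_{kk'}m(k,k')\,(x_{kk'}-y_k-y_{k'})^2-\sum_{k\ge0}(k-1)p(k)\,(u_k-f_k)^2. \tag{12}
$$

To verify this, expand both squares and use

$$
(k-1)f_k=ky_k-\tau,\qquad (k-1)f_k^2=ky_k^2-\tau^2+k(k-1)\phi_k^2 .
$$

The mixed terms reduce to $-2\tau\sum_kp(k)u_k=0$, and the remaining terms are $\mathcal H$ and $\mathcal L$.

The choice $x_{kk'}=y_k+y_{k'}$, $u_0=\tau$ removes the first sum in (12) and the $k=0$ term of the second. It therefore gives $\mathcal H\le-\mathcal L$. Admissibility of this choice is one linear condition on $(\phi,\tau)$ in the open case, and two in the closed case. This proves the following.

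- *Signature test:*

  **If $\mathcal L$ is positive definite on a space of dimension two (open case) or three (closed case), then $\mathcal H<0$ for some admissible perturbation, and $A$ is unstable.**

For open ensembles we now put $\theta=\langle k\rangle/(1+\langle k\rangle)$ and define

$$
\Lambda=\sup_{\phi\ne0}\ \frac{\sum_{kk'}W(k)W(k')\,[\Pi(k,k')-\theta]\,(k-1)(k'-1)\,\phi_k\phi_{k'}}{\sum_kW(k)(k-1)\phi_k^2}. \tag{13}
$$

If no degree exceeds one we set $\Lambda=0$. For bounded degrees, $\Lambda$ is the largest eigenvalue of the matrix $[\Pi(k,k')-\theta]W(k')(k'-1)$ on $k,k'\ge2$. With $\theta$ replaced by zero, this would be the branching matrix that controls percolation [16].

- *The limit of local stability in open ensembles:*

  **If $\Lambda>1$, then $\mathcal H$ takes negative values and $A$ is unstable. If $\Lambda<1$ and the degrees are bounded, then $\mathcal H>0$ for all nonzero admissible perturbations.**

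  Write $U(\phi)$ and $V(\phi)$ for the numerator and denominator of (13). Completing the square in (11) gives
  $$
  \mathcal L=(1+\langle k\rangle)\Big(\tau+\theta\sum_kW(k)(k-1)\phi_k\Big)^2+\langle k\rangle\,[U(\phi)-V(\phi)].
  $$
  If $\Lambda>1$, then $\mathcal L$ is positive definite on a plane and the signature test applies.

  If $\Lambda<1$, every plane contains a vector with $\mathcal L<0$. Take a nonzero admissible perturbation. If $u_k=0$ for all $k\ge2$, then clearly $\mathcal H>0$. Otherwise, consider the plane $\phi_k=(\alpha u_k-\tau)/k$, parametrised by $(\alpha,\tau)$. On it we have $f_k=\alpha u_k$ for $k\ge2$. Applying (12) to $\alpha$ times the perturbation gives $\alpha^2\mathcal H+\mathcal L\ge0$ throughout the plane. Hence $\mathcal H>0$.

## 4. Quantitative limits on equilibrium networks

### 4.1. Bounding the assortativity of open ensembles

We abbreviate

$$
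z_1=\langle k\rangle,\qquad z_2=\langle k(k-1)\rangle,\qquad z_3=\sum_{kk'}m(k,k')(k-1)(k'-1).
$$

These are the numbers of non-backtracking walks per node, of lengths one, two and three.

- *The assortativity bound:*

  **Every state with $\sigma^2<\infty$ that is realisable in open ensembles obeys (1), or equivalently**
  $$
  (1+z_1)(z_3-z_2)\le z_2^2. \tag{14}
  $$

  By section 3, such a state has $\Lambda\le1$. In (13) we choose $\phi_k=1$ for $2\le k\le L$, and let $L\to\infty$. Monotone convergence gives $z_3/z_1-\theta\nu^2\le\nu$, which is (14). Now use ${\rm Cov}(k,k')=z_3/z_1-\nu^2$ and $\nu=\langle k\rangle-1+\sigma^2/\langle k\rangle$ to obtain (1).

In a locally tree-like graph, $v_j=1+z_1+\dots+z_j$ is the mean volume of a ball of radius $j$. In these terms (14) reads simply $v_1v_3\le v_2^2$. As an example, a geometric degree distribution on $k\ge0$ has $\sigma^2=\langle k\rangle(1+\langle k\rangle)$. It can occur in an open ensemble with $\langle k\rangle>1$ only together with negative assortativity.

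- *Nodes with internal states:*

  **The bound (14) remains valid if each node carries a thermal variable from a fixed finite set, on which $h$ and $Q$ may also depend.**

  We classify the nodes by degree and internal variable. The proofs of (7) and (12) use only that all nodes in a class have the same degree, so they apply to these refined states. If $A$ violates (14), a test function that depends on the degree alone gives $\Lambda>1$ for every refinement of $A$. The refinements form a compact set, which we cover by finitely many open balls that obey (7). Any sequence of refined states whose degree statistics converge to $A$ has a subsequence converging to a refinement of $A$. The balls therefore contain all refined states with degree statistics close enough to $A$, and these have exponentially small probability.

### 4.2. States that attain the bound

- *Sharpness:*

  **For each $\kappa>0$ and every pair $(\langle k\rangle,\sigma^2)$ close enough to $(\kappa,2\kappa)$, there is a state with bounded degrees and with this mean and variance that is realisable in open ensembles and gives equality in (1).**

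In particular, assortative equilibria exist arbitrarily close to the threshold $\sigma^2=2\langle k\rangle$, at every mean degree. We first construct one critical state, and then deform it.

The generating function $G(\xi)=e^{\kappa(\xi^2-1)/2}$ describes twice a Poisson variable, whose first three cumulants are $\kappa$, $2\kappa$ and $4\kappa$. Let $T$ be the part of its power series of order above $L$, and let $H$ be the cubic Taylor polynomial of $T$ at $\xi=1$. Then $H\le T$ on $\xi\ge0$, because $T''''\ge0$ there. The coefficients of $H$ vanish as $L\to\infty$. For small $\epsilon>0$ and then large $L$, the polynomial

$$
g(\xi)=G(\xi)-T(\xi)+H(\xi)-\epsilon(\xi-1)^4\;\le\;G(\xi)-\epsilon(\xi-1)^4 \tag{15}
$$

therefore generates a distribution with $p(0),\dots,p(4)>0$. It has the same first three cumulants as $G$. Let $A^*$ be the state with this distribution and with $\Pi=1$.

For any target with bounded degrees, $\Pi=1$ and generating function $g$, the second term of (6) is proportional to a mutual information. The minimum of $\Delta[B|A]$ at given $\langle k\rangle_B=\ell$ is thus attained only for $\Pi_B=1$ and an exponentially tilted $p$, and it equals

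$$
\psi_A(\ell)=\sup_{\xi>0}\,[\ell\log\xi-\log g(\xi)]-\tfrac12d(\ell|\langle k\rangle). \tag{16}
$$

If the cumulants are $(\kappa,2\kappa,\kappa_3)$, differentiation of this Legendre transform gives

$$
\psi_A''(\kappa)=0,\qquad \psi_A'''(\kappa)=\frac{4\kappa-\kappa_3}{8\kappa^3}. \tag{17}
$$

For $A=A^*$ we insert $\xi=\sqrt{\ell/\kappa}$ into (16), and find from (15) that

$$
\psi_{A^*}(\ell)\ge\log[G(\xi)/g(\xi)]\ge\epsilon(\xi-1)^4/G(\xi).
$$

Thus $\Delta[B|A^*]>0$ for all competitors $B\ne A^*$, and $\psi_{A^*}''''(\kappa)>0$.

For perturbations of $A^*$ that conserve the mean degree,

$$
\mathcal H=\sum_kp(k)u_k^2+\frac12\sum_{kk'}m(k,k')(x_{kk'}-u_k-u_{k'})^2 ,
$$

which is positive definite. Now let $A$ be any state close to $A^*$ with the same support. By compactness, $\Delta[B|A]>0$ for all $B$ outside a small neighbourhood of $A^*$. Inside it, the implicit function theorem gives a unique minimiser at each $\langle k\rangle_B=\ell$, with a value $\psi_A(\ell)$ that is smooth in $A$ and $\ell$. We have $\psi_A''''>0$ by continuity, and $\psi_A=\psi_A'=0$ at $\ell=\langle k\rangle$. Hence $A$ is strictly stable as soon as

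$$
\psi_A''(\langle k\rangle)=\psi_A'''(\langle k\rangle)=0. \tag{18}
$$

It remains to solve (18). By varying $p(0),\dots,p(3)$ we obtain a smooth family of distributions, parametrised by their cumulants $(\langle k\rangle,\sigma^2,\kappa_3)$. For small $b$ of either sign we define

$$
m(k,k')=\frac{\mu(k)\mu(k')}{\langle k\rangle-b}+b\,\delta_{k1}\delta_{k'1},\qquad \mu(k)=kp(k)-b\,\delta_{k1}.
$$

For these states $\Pi$ is constant on $k,k'\ge2$, and

$$
z_3=\frac{z_2^2}{z_1-b},\qquad \Lambda=z_2\Big(\frac1{z_1-b}-\frac1{z_1+1}\Big).
$$

So $\Lambda=1$ is equivalent to equality in (14). Since $\partial\Lambda/\partial b>0$, this condition defines a smooth function $b(\langle k\rangle,\sigma^2)$, which vanishes at $(\kappa,2\kappa)$.

The number $\psi_A''(\langle k\rangle)$ is the minimum of $\mathcal H$ over admissible perturbations that change the mean degree at unit rate. By section 3.2 it is positive when $\Lambda<1$ and negative when $\Lambda>1$. It therefore vanishes for our choice of $b$.

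Finally, by (17), $\psi_A'''(\langle k\rangle)$ has opposite signs at the two points $(\kappa,2\kappa,4\kappa\pm\eta)$, for small $\eta>0$. These signs persist for all $(\langle k\rangle,\sigma^2)$ close to $(\kappa,2\kappa)$. Some intermediate value of $\kappa_3$ then solves (18). The resulting state is strictly stable, and hence realisable.

### 4.3. Links between hubs

For broad degree distributions, distant competitors impose stronger restrictions than nearby ones.

- *Hubs avoid each other:*

  **Every state that is realisable in open ensembles obeys, for all positive degrees $k,k'$ present,**
  $$
  \Pi(k,k')\le e\,\langle k\rangle\Big(\frac1k+\frac1{k'}\Big)\,p(k)^{-1/k}\,p(k')^{-1/k'}. \tag{19}
  $$

  We may assume $m(k,k')>0$. Let $B$ be the state without isolated nodes in which every link joins the degrees $k$ and $k'$. With $\rho=(1/k+1/k')^{-1}$, it has $\langle k\rangle_B=2\rho$ and $\Pi_B(k,k')\le2$. Stability, together with (5) and (6), gives
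  $$
  0\le-\frac\rho k\log p(k)-\frac\rho{k'}\log p(k')+\rho\log\frac2{\Pi(k,k')}-\rho\log\frac{2\rho}{\langle k\rangle}+\rho,
  $$
  which is (19).

For a power law we have $p(k)^{1/k}\to1$, so $\Pi(k,k')=O(1/\min\{k,k'\})$.

We can also sum (19) for arbitrary $p$. The inequality of arithmetic and geometric means gives $\tilde p(k):=p(k)^{1-1/k}\le2p(k)+2^{1-k}/k$, and therefore

$$
z_3\le2e\Big[\sum_{k\ge2}k(k-1)\tilde p(k)\Big]\Big[\sum_{k\ge2}(k-1)\tilde p(k)\Big]\le4e\,(z_2+1)(2z_1+1). \tag{20}
$$

Hence ${\rm Cov}(k,k')/\nu^2\to-1$ along any sequence of such states with fixed mean degree and diverging variance. Since $z_3\ge0$, no network of any kind has a lower value of this ratio.

### 4.4. Closed ensembles and the prototype kernels

When the number of links is fixed, (6) shows that every state with $\Pi=1$ is stable, so (1) no longer applies. Stability still restricts the correlations. Following [1], we say that a state is *generated* by a kernel $Q$ if $\Pi(k,k')=Q(k,k')/[F(k)F(k')]$ for some positive function $F$. Such a function obeys

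$$
F(k)=\sum_{k'}W(k')\,Q(k,k')/F(k'). \tag{21}
$$

The prototypes proposed in [1] are $|k-k'|^n$ for disassortative networks, and $1/(1+|k-k'|^n)$ for assortative ones. We allow any real $n>0$.

- *Disassortative kernels with $n\le2$:*

  **Every state generated by $|k-k'|^n$ with $n\le2$ is realisable in closed ensembles.**

  Schoenberg's theorem [17] states that, for $0<n\le2$, one has $\sum_{kk'}v_kv_{k'}|k-k'|^n\le0$ for every finitely supported $v$ with $\sum_kv_k=0$. We apply it to the difference of two probability vectors $\alpha$ and $\beta$, and use the inequality of arithmetic and geometric means. This gives
  $$
  (\alpha\cdot Q\alpha)(\beta\cdot Q\beta)\le(\alpha\cdot Q\beta)^2 .
  $$
  By homogeneity and monotone convergence, the same holds for $\alpha_k=W_B(k)/F(k)$ and $\beta_k=W(k)/F(k)$. By (21) we have $\alpha\cdot Q\beta=\beta\cdot Q\beta=1$. The array $\tilde W(k,k')=W_B(k)\Pi(k,k')W_B(k')$ therefore has total mass at most one, and (6) yields
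  $$
  \Delta[B|A]\ge\sum_kd\big(p_B(k)|p(k)\big)+\frac{\langle k\rangle}2\sum_{kk'}d\big(W_B(k,k')|\tilde W(k,k')\big).
  $$
  If the right-hand side tends to zero, then $p_B\to p$, hence $\tilde W\to W$, and hence $W_B\to W$, all pointwise. Since the mean degree is fixed, $\|B-A\|\to0$. So $A$ is strictly stable.

- *Disassortative kernels with $n>2$:*

  **For each $n>2$, the kernel $|k-k'|^n$ generates a state with bounded degrees that is not realisable in closed ensembles.**

  The Fourier coefficients of $|\sin(\omega/2)|^n$ obey $a_0>0$ and
  $$
  a_{\pm2}=a_0\,\frac{n(n-2)}{(n+2)(n+4)}>0 .
  $$
  For sufficiently many equally spaced angles $\omega_i\in(-\pi,\pi)$ around the circle, the circulant matrix $|\sin\frac12(\omega_i-\omega_j)|^n$ therefore has at least three positive eigenvalues. It is congruent, via a diagonal matrix, to $|\xi_i-\xi_j|^n$ with $\xi_i=\tan(\omega_i/2)$. After a small perturbation and a rescaling we may take the $\xi_i$ to be distinct integers.

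  Define a state with degrees $k_i=\xi_i+L$ by $W(k_i,k_j)\propto|\xi_i-\xi_j|^n$ and $p(k)\propto W(k)/k$. It is generated by our kernel, and the matrix $W$ does not depend on $L$. From (11) we have
  $$
  \frac{\mathcal L(\phi,0)}{\langle k\rangle}=\sum_{kk'}W(k,k')y_ky_{k'}-\sum_k\frac{W(k)}{k-1}\,y_k^2 .
  $$
  For large $L$ this is positive definite on a space of dimension three, and the signature test applies.

- *Assortative kernels:*

  **Suppose $p$ has unbounded support, with $p(k)\ge e^{-Ck}$ for all positive degrees present. Then no state with this distribution that is generated by $1/(1+|k-k'|^n)$ is realisable in closed ensembles.**

  If $\inf_kF(k)>0$, dominated convergence in (21) would give $F(k)\to0$, a contradiction. So $\Pi(k,k)=F(k)^{-2}$ diverges along a sequence of degrees $k\to\infty$.

  Let $k_0<\langle k\rangle$ be the smallest degree present. Let $B$ have only the degrees $k_0$ and $k$, with no links between the two classes, and with $p_B(k)=(\langle k\rangle-k_0)/(k-k_0)$. This is a competitor, and $kp_B(k)\to\langle k\rangle-k_0>0$. The assumption on $p$ bounds the first sum in (6), so along our sequence
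  $$
  \Delta[B|A]\le O(1)-\tfrac12kp_B(k)\log\Pi(k,k)\to-\infty .
  $$

Every closed competitor is also an open one, so the last two statements hold for open ensembles as well.

## 5. Discussion

We have determined, apart from marginal cases, which tailored degree statistics can be sustained by interactions between degrees once the degrees are free to change. Having one parameter for each observable is not enough, because the entropy is not concave. By (7), an unstable target is exponentially unlikely for all parameter values, including those obtained by any fitting procedure.

The results also give a test that is simple to apply. A large sparse network that clearly violates (14), with moments that are not dominated by a few hubs, is not typical of any open ensemble (2). To model it one needs an additional ingredient, such as frozen differences between nodes, a conserved number of links, interactions of longer range, or dynamics that is out of equilibrium.

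Our study has several limitations. States that are stable but not strictly stable, as at phase coexistence, are left undecided. Our notion of convergence excludes condensates, in which a vanishing fraction of the nodes carries a finite fraction of the links. The bound (1) is optimal near $\sigma^2=2\langle k\rangle$, but (20) shows that it is not optimal for very broad distributions, and we do not know the best bound in between. Finally, we have not treated interactions of longer range, where a weight can force each component to be a copy of one given graph. It would be interesting to know how the attainable assortativity grows with that range.

## Appendix A. Counting graphs with a given table

Here we derive the estimates used in section 3.1. Given a table $J$, we assign the degrees to the nodes, and give each node of degree $k$ a set of $k$ labelled stubs. We also prepare $e_{kk'}$ labelled links for each $k\le k'$, with two distinguishable ends of classes $k$ and $k'$. A *configuration* consists of a bijection, for each $k$, between the $kn_k$ ends of class $k$ and the stubs at nodes of degree $k$. It defines a multigraph. Let $s(J)$ be the fraction of configurations for which this multigraph is simple.

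Upon dividing out the labellings, we find that the number of simple graphs with table $J$ is $\Gamma(J)s(J)$, where

$$
\Gamma(J)=\frac{N!}{\prod_kn_k!\,(k!)^{n_k}}\ \frac{\prod_k(kn_k)!}{\prod_{k<k'}e_{kk'}!\ \prod_k2^{e_{kk}}e_{kk}!}. \tag{A.1}
$$

We apply $\log x!\simeq x\log x-x$ to all factorials except the $k!$. With $B=J/N$ this gives

$$
\frac1N\log\Gamma(J)\simeq-\Phi(B)+\frac12\langle k\rangle_B(\log N-1)+\sum_kp_B(k)\log\frac{k^k}{k!}. \tag{A.2}
$$

Each factorial so replaced contributes an error $O(\log N)$ to $\log\Gamma$. The last two terms of (A.2) are linear in $J$.

Next, let $K$ be a set of positive degrees, all at most $k_1$. Let $s_K(J)$ be the fraction of configurations in which the links with both ends outside $K$ form a simple graph. It depends only on the $n_k$ and $e_{kk'}$ with positive degrees $k,k'\notin K$. In particular, it is the same for the three tables $J$ and $J^\pm$ of section 3.1.

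Suppose that $n_k\ge cN$ for all $k\in K$, and that $(2k_1+1)(k_{\max}+1)\le cN/2$. We claim that

$$
e^{-3R/2}\,s_K(J)\le s(J)\le s_K(J),\qquad R=2k_1^2(k_{\max}+1)/c. \tag{A.3}
$$

The upper bound is obvious. For the lower bound we use switchings, in the manner of [18]. Among the configurations counted by $s_K$, let $C_q$ be the number in which exactly $q$ links must be deleted to leave a simple graph. Such a configuration has at least $q$ links that are loops or belong to a multiple link. Each of them has an end whose class is in $K$.

Choose such an end $\alpha$. It sits at a node $i$ of degree $k\in K$, and its link leads to a node $j$. Choose another end $\beta$ of class $k$, sitting at a node $i'$ and leading to a node $j'$. We require that $i'$ is neither equal nor adjacent to $j$, and that $j'$ is neither equal nor adjacent to $i$. These conditions exclude at most $k_1(k_{\max}+1)+(k_1+1)k_{\max}$ ends, so at least $cN/2$ choices of $\beta$ remain.

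We now exchange the stubs of $\alpha$ and $\beta$. This replaces the links $ij$ and $i'j'$ by $i'j$ and $ij'$, and leaves the links with both ends outside $K$ untouched. The new links join distinct nodes that were not adjacent before. They coincide with each other only if both old links were loops. In all cases $q$ decreases by one or two.

Conversely, given the resulting configuration, there are at most $k_1N$ choices for $\alpha$, and each determines $j$. The end $\beta$ now sits at $i$, which is still equal or adjacent to $j$. This leaves at most $k_1(k_{\max}+1)$ choices for $\beta$. Double counting gives

$$
q\,C_q\le R\,(C_{q-1}+C_{q-2}),\qquad C_{-1}=0 .
$$

The polynomial $C(t)=\sum_qC_qt^q$ therefore obeys $C'(t)\le R(1+t)C(t)$ for $t\ge0$. Integration gives $C(1)\le e^{3R/2}C_0$, which is the lower bound in (A.3).
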